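\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}

\title{Iterative Scaling in Curved Exponential Families\\
at a Geometric Rate Independent of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized iterative proportional fitting procedure of Klimova and Rudas
converges to the MLE in relational models without the overall effect. It is
shown here that the procedure may need of the order of $1/\epsilon$ steps to
reach precision $\epsilon$, and a variant is given that needs
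$O(\log(1/\epsilon))$. Before each step, the variant brings the model matrix to
echelon form, with the cells sorted by their fitted values. It has no outer
search for the adjustment factor, stays in the model, and increases the
likelihood. For every non-negative model matrix it converges geometrically, with
a ratio that does not depend on the data, also when the MLE exists only in the
extended sense. With a more expensive choice of the step, the ratio for a
relational model depends on its rank alone.
\end{abstract}

\section*{Introduction}

The subject of this paper is maximum likelihood estimation under the model
\begin{equation}\label{model}
\log\delta=\log\xi+\A'\beta .
\end{equation}
Here $\delta$ is a vector of cell probabilities or of Poisson intensities, $\A$
is a non-negative matrix, and $\xi$ is a known positive vector. If $\xi=\one$ and
the rows of $\A$ indicate subsets of cells, (\ref{model}) is a relational model
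\citep{KRD}. If $\one$ is not in the row space of $\A$, the model has no overall
effect and, for probabilities, it is a curved exponential family. An example is
the independence of features when every object has at least one of them
\citep{AS}.

\citet[Theorems 3.7 and 3.8 of the arXiv version]{KR15} proved that the MLE
under a relational model, if it exists, can be computed by their G-IPF algorithm.
An inner procedure, IPF($\gamma$), fits $\gamma$ times the observed subset sums,
and an outer search finds the $\gamma$ for which the fitted total is $1$. The
result was extended to estimates on the boundary by \citet{KR16}, and to
non-negative integer matrices and general $\xi$ by \citet{KK} and \citet{K23};
see also \citet{Forcina}. These results keep the two nested loops and do not
bound the number of steps.

More is known for regular families. When the MLE exists, iterative proportional
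fitting (IPF) converges geometrically, but with a ratio that depends on the data
\citep[cf.][]{LT,EL}. On the boundary, convergence is sublinear already for
two-way tables \citep{Achilles}, for which \citet{Wang} obtained the rate
$O(n^{-1}\log n)$. Modified scaling procedures with a uniform geometric rate are
known for two-way tables \citep{LSW} and for frame scaling \citep{DR}. No such
procedure seems to be available for general relational models, whether curved or
regular.

Section \ref{prelim} collects the facts needed about the extended MLE and the row
space of the model matrix. Section \ref{slow} shows that G-IPF may need of the
order of $1/\epsilon$ steps to reach precision $\epsilon$, even for positive
data. It also gives a model in which no choice of non-negative rows makes IPF
uniformly geometric.

The main result is Theorem \ref{main} in Section \ref{pipf}. It concerns a
procedure, called pivoted IPF, that re-parameterizes the model before each step.
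For every $\A$ and all data, the divergence from the extended MLE falls below
$\epsilon$ within
$$O\big(W\log(1/\epsilon)\big)+n_0$$
steps. The constant $W$ is determined by $\A$, and so is $n_0$ for probabilities
with $\xi=\one$. Both are then polynomial in the number of cells, the ratio of
the largest to the smallest column sum, and the circuit imbalance $\kappa$ of
$\A$. A stopping rule is obtained which guarantees the distance to the MLE
itself. Since $\kappa$ may be exponentially large, two rules with more expensive
steps, whose rates do not involve $\kappa$, are given in Theorem \ref{free}.

Several ideas are borrowed from optimization. Bases of maximum weight are used as
preconditioners in linear programming \citep[cf.][]{MOT}. Decomposing a step into
sign-compatible parts is a standard tool in separable convex minimization
\citep[cf.][]{HOW}, and so is the reduction to a sequence of linear programs
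\citep{HS}. For regular families, a logarithmic dependence on $1/\epsilon$ is
also attained by interior-point methods, with a better dependence on the
dimensions \citep{BLNW}. The claim made here is that iterative scaling attains
it, not that scaling is faster than those methods. Steps are counted in exact
arithmetic, with monotone equations in one unknown solved exactly. The constants
are not optimized.

\section{Preliminaries}\label{prelim}

The cells are numbered $1,\dots,I$, where $I\ge2$. Products, ratios and functions
of vectors are taken componentwise, and $x\cdot y$ is the inner product. The
matrix $\A$ has non-negative real entries and no zero column. Its row space is
denoted by $R$ and its rank by $r$. Let $s\in R$ be the vector of column sums of
$\A$ divided by the smallest of them, and let $m=\max_i s_i$, so that
$1\le s_i\le m$. A relational model is generated by $r$ of its subsets, and with
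this choice $m\le r$.

Let $\X=\{\xi e^{w}:w\in R\}$. The model $\M$ is $\X$ in the case of
intensities, and $\{\delta\in\X:\one\cdot\delta=1\}$ in the case of
probabilities. Without the overall effect, division by the total leads out of
$\X$. Instead, $x\in\X$ is normalized by
$$\N(x)=xe^{\tau s},\quad\mbox{where $\tau$ is the root of }
\textstyle\sum_i x_ie^{\tau s_i}=1 .$$
Because $s_i\ge1$, the root is unique and $|\tau|\le|\log(\one\cdot x)|$. For
intensities, $\N(x)=x$.

Let $q\ge0$ be the vector of observed frequencies (for intensities) or relative
frequencies (for probabilities). Up to constants, the log-likelihood is
$$\ell(\delta)=q\cdot\log\delta-\one\cdot\delta ,$$
and its supremum on $\M$ is denoted by $\ell^*$. With $d(a,b)=a\log(a/b)-a+b$,
the Bregman divergence and the Hellinger distance are
$$D(x\|y)=\textstyle\sum_i d(x_i,y_i),\qquad H(x,y)=\|\sqrt x-\sqrt y\|_2 .$$
The bounds $1-1/u\le\log u\le u-1$, with $u=\sqrt{a/b}$, give
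\begin{equation}\label{dH}
(\sqrt a-\sqrt b)^2\le d(a,b)\le\big(1+2\sqrt{a/b}\big)(\sqrt a-\sqrt b)^2 .
\end{equation}

The following form of Birch's theorem is essentially known
\citep[cf.][]{CM,KR16}. It is proved here in the generality needed later.

\begin{lemma}\label{birch}
(i) For every $z\ge0$, the closure of $\X$ contains exactly one point $\pi(z)$
such that $v\cdot\pi(z)=v\cdot z$ for all $v\in R$. The map $\pi$ is continuous,
and $\pi(z)\in\X$ if $z>0$.

(ii) There is a $\hat\gamma>0$, equal to $1$ for intensities, such that
$\hat\delta=\pi(\hat\gamma q)$ is in the closure of $\M$ and
\begin{equation}\label{gap}
D(\hat\delta\|\delta)=\hat\gamma\,(\ell^*-\ell(\delta))\quad\mbox{for all }\delta\in\M .
\end{equation}
Both parts hold with any subspace in place of $R$, except that (ii) for
probabilities requires the subspace to contain $s$.
\end{lemma}

\begin{proof}
(i) If $z,z'\ge0$ have the same inner products with the vectors of $R$, then
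\begin{equation}\label{four}
D(z\|\delta)-D(z\|\delta')=D(z'\|\delta)-D(z'\|\delta')\quad\mbox{for }\delta,\delta'\in\X .
\end{equation}
For $z>0$, $D(z\|\delta)\to\infty$ as $\|\log\delta\|\to\infty$. Thus a minimizer
$\pi(z)\in\X$ exists, and stationarity gives the required equations. By
(\ref{four}), $D(\pi(z)\|\xi)\le D(z\|\xi)$, so $\pi$ is bounded on bounded sets.
Taking limit points extends existence, and this inequality, to $z\ge0$.

If $x$ and $x'$ are two solutions, $D(x\|\delta)-D(x'\|\delta)$ is constant on
$\X$ by (\ref{four}). Letting $\delta\to x$ and $\delta\to x'$ shows that the
constant is $0$. Hence $D(x\|\delta)\to0$ as $\delta\to x'$, and $x=x'$.
Uniqueness and boundedness imply continuity.

(ii) For probabilities, the total of $\pi(\gamma q)$ is continuous in $\gamma$
and lies between $\gamma\,s\cdot q/m$ and $\gamma\,s\cdot q$, so it equals $1$ for
some $\hat\gamma$. Then $\hat\delta$ is the limit of a sequence in $\X$, and also
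of the normalized sequence. Under both sampling schemes, (\ref{four}) gives
$\hat\gamma(\ell(\delta')-\ell(\delta))=D(\hat\delta\|\delta)-D(\hat\delta\|\delta')$
for $\delta,\delta'\in\M$. Taking the supremum over $\delta'$ yields (\ref{gap}).
\end{proof}

By (\ref{gap}), $\hat\delta$ is the limit of every sequence in $\M$ along which
$\ell$ tends to $\ell^*$. It is the MLE if it is positive, and the extended MLE
otherwise. The number $\hat\gamma$ is the adjustment factor. For probabilities,
$\hat\gamma=s\cdot\hat\delta/s\cdot q\in[1/m,m]$.

A non-zero vector of $R$ is \emph{elementary} if its support is minimal with
respect to inclusion. The \emph{circuit imbalance} $\kappa$ is the largest ratio
$|v_i/v_k|$ of two non-zero components of an elementary vector $v$. It equals $1$
if $\A$ is totally unimodular. For a relational model it is at most $r^{r/2}$, and
it is at most $2$ if no cell belongs to more than two generating subsets
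\citep[cf.][]{ENV}. By a theorem of \citet{Rock}, every $w\in R$ has a
\emph{conformal decomposition}
\begin{equation}\label{conf}
w=w^1+\dots+w^k,\qquad k\le r,
\end{equation}
in which each $w^l$ is elementary and each non-zero $w^l_i$ has the sign of $w_i$.

A \emph{basis} is a set $B$ of $r$ cells whose columns in $\A$ are linearly
independent. For $j\in B$, let $v^j$ be the vector of $R$ that equals $1$ at $j$
and $0$ on the rest of $B$. These vectors are elementary, and
\begin{equation}\label{expand}
|v^j_i|\le\kappa,\qquad w=\textstyle\sum_{j\in B}w_jv^j\quad\mbox{for all }w\in R .
\end{equation}
Given $\delta>0$, arrange the cells in non-increasing order of $\delta_i$ and
bring $\A$ to reduced row echelon form. The pivot cells form a basis, called the
\emph{sorted basis} of $\delta$, and the non-zero rows are its vectors $v^j$. A
row vanishes to the left of its pivot, so
\begin{equation}\label{sorted}
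v^j_i\ne0\quad\mbox{implies}\quad\delta_i\le\delta_j .
\end{equation}
Finally, let $\omega(\delta)=\max_B\min_{j\in B}\delta_j$, where $B$ runs over all
bases. The cells with $\delta_i\ge\omega(\delta)$ come first in the order and have
rank $r$, so they include all pivots. Thus the sorted basis attains the maximum.

\section{Why must the parameterization change?}\label{slow}

The IPF($\gamma$) procedure starts from $\delta=\one$ and visits the generating
subsets cyclically. At each visit, the cells of the subset are multiplied by a
common factor that makes their sum $\gamma$ times the observed one. Consider the
model for probabilities on four cells generated by
$$S_1=\{1,4\},\qquad S_2=\{1,2,4\},\qquad S_3=\{3,4\}.$$
It states that $\delta_4=\delta_1\delta_3$, has no overall effect, and has
$\kappa=1$ and $m=3$. The adjustment factor is at least $1/3$, and so is every
value of $\gamma$ tried by G-IPF.

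\begin{proposition}\label{lower1}
In this model, let $q>0$ satisfy $q_2\le\epsilon/3$ and $q_3\le1/2$, and let
$\gamma\ge1/3$. If IPF($\gamma$) reaches $D(\hat\delta\|\delta)\le\epsilon$ within
$k$ cycles, then $1+6k\ge1/(4\epsilon)$.
\end{proposition}

\begin{proof}
Let $b_1\le b_2$ be the target sums of $S_1$ and $S_2$. Then $b_2\ge1/6$. The
second cell changes only when $S_2$ is visited, and at that moment
$\delta_1+\delta_4=b_1$. The visit replaces $1/\delta_2$ by
$(b_1+\delta_2)/(b_2\delta_2)\le1/\delta_2+6$, so $\delta_2\ge1/(1+6k)$ during the
first $k$ cycles. On the other hand, $\hat\delta_2=\hat\gamma q_2\le\epsilon$, and
by (\ref{dH}) the stated precision requires $\delta_2\le4\epsilon$.
\end{proof}

In this example the remedy is to replace $S_2$ by $\{2\}$. In general, a better
choice of subsets is not enough. Consider the relational model for probabilities
\begin{equation}\label{six}
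\delta_1\delta_2\delta_3\delta_4=\delta_5\delta_6 ,
\end{equation}
generated by the pairs $\{i,k\}$ with $i\le4<k$. It has no overall effect, and
$\kappa=1$, $m=2$. A \emph{fitting step} along $v\in R$ replaces $\delta$ by the
vector $\delta e^{tv}$ whose inner product with $v$ is $\hat\gamma\,v\cdot q$. If
$v$ is an indicator, this is a step of IPF($\hat\gamma$).

\begin{proposition}\label{lower2}
For every $0<\eta\le1/4$, there are positive data and a starting point
$\delta^{(0)}$ in the model (\ref{six}), with all components at least $\eta^3/2$,
that have the following property. After any $n\le1/(150\eta)$ fitting steps along
non-negative vectors of $R$, however chosen,
$D(\hat\delta\|\delta^{(n)})>\eta^3/24$.
\end{proposition}

\begin{proof}
Let $q=(u,\eta^2,\eta^2,\eta^2,2x,x)$, where $u=1-3\eta^2-3x$ and
$2x^2=u\eta^6$. For $\eta^3/2\le x\le\eta^3$ one has $1/2<u<1$, so the last
equation has a root in this interval. Then $q\in\M$, $\hat\delta=q$ and
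$\hat\gamma=1$. Let $\delta^{(0)}$ be $q$ with its last two components
interchanged, so that $D(q\|\delta^{(0)})=x\log2\le\eta^3$.

A fitting step satisfies
$D(q\|\delta^{(k)})=D(q\|\delta^{(k+1)})+D(\delta^{(k+1)}\|\delta^{(k)})$.
Therefore $h_k=H(\delta^{(k+1)},\delta^{(k)})$ satisfies $\sum_kh_k^2\le\eta^3$.
Also $H(q,\delta^{(k)})\le\eta/2$, which gives $\delta^{(k)}_i\ge\eta^2/4$ for
$i\le4$. As $v\ge0$ and $v_5+v_6=v_1+\dots+v_4$, a step changes
$\log(\delta_5/\delta_6)$ by at most
$$|t|(v_5+v_6)=\sum_{i\le4}\big|\log\delta^{(k+1)}_i-\log\delta^{(k)}_i\big|\le 8h_k/\eta .$$
The total change in $n$ steps is at most $8\sqrt{n\eta}<\log2$. Hence
$\delta^{(n)}_5\le\delta^{(n)}_6$, and the last two cells contribute at least
$(\sqrt2-1)^2x/2>\eta^3/24$ to $H(q,\delta^{(n)})^2$.
\end{proof}

In both examples, small cells can be corrected only together with much larger
ones. By (\ref{sorted}), the rows of the sorted basis separate cells of different
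sizes, at the price of negative entries. The procedure of the next section uses
these rows and needs $O(\log(1/\epsilon))$ steps in both examples.

\section{Iterative proportional fitting with pivoting}\label{pipf}

For $\delta\in\M$, let $\gamma(\delta)=s\cdot\delta/s\cdot q$ in the case of
probabilities, and $\gamma(\delta)=1$ in the case of intensities. This running
value replaces the search for the adjustment factor.

\begin{center}\textbf{P-IPF Algorithm:}\end{center}
\noindent Choose $\delta^{(0)}\in\M$, for example $\delta^{(0)}=\N(\xi)$, and set
$n=0$.
\begin{itemize}
\item[] {\tt Step 1}: Put $\delta=\delta^{(n)}$ and $\gamma=\gamma(\delta)$. Find
the sorted basis $B$ of $\delta$, and compute
\begin{equation}\label{resid}
g_j=v^j\cdot(\gamma q-\delta)\quad(j\in B),\qquad
G=\max_{j\in B}\frac{g_j^2}{\delta_j+|g_j|}.
\end{equation}
\item[] {\tt Step 2}: If $G=0$, finish. Otherwise, take a $j$ that attains the
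maximum, and put $v=v^j$, $g=g_j$.
\item[] {\tt Step 3}: For $\alpha=\frac12,\frac14,\frac18,\dots$, find the $t$ for
which $x=\delta e^{tv}$ satisfies
\begin{equation}\label{scale}
v\cdot x=v\cdot\delta+\alpha g .
\end{equation}
Accept the first $\alpha$ for which
\begin{equation}\label{tests}
|v\cdot x|\ge\alpha|g|/4\quad\mbox{and}\quad
\gamma\,\big(\ell(\N(x))-\ell(\delta)\big)\ge tg/2 .
\end{equation}
\item[] {\tt Step 4}: Set $\delta^{(n+1)}=\N(x)$, increase $n$ by $1$, and go to
{\tt Step 1}. \qed
\end{itemize}

The right-hand side of (\ref{scale}) is $v\cdot z$ with
$z=(1-\alpha)\delta+\alpha\gamma q>0$. A root exists by Lemma \ref{birch}(i),
applied to the line spanned by $v$ with $\delta$ in place of $\xi$. It is unique
because the left-hand side increases in $t$. As in IPF($\gamma$), $x$ is a Bregman
projection of $\delta$ on a hyperplane. The second test in (\ref{tests}) is the
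usual Armijo condition, and the first will keep $\omega(\delta)$ from collapsing.
The value of $\kappa$ is not needed to run the algorithm.

The analysis begins with an error bound. The constant in it does not depend on how
close $\delta$ or the data are to the boundary.

\begin{lemma}\label{error1}
Let $\delta\in\X$ and $\gamma>0$, and let $G$ be given by (\ref{resid}). Then
$$H(\pi(\gamma q),\delta)^2\le10\kappa r^2G .$$
\end{lemma}

\begin{proof}
With $\delta$, $\gamma$ and $B$ fixed, both sides are continuous in $q$, so it may
be assumed that $q>0$. Put $\delta^*=\pi(\gamma q)$, $u=\delta^*-\delta$ and
$w=\log(\delta^*/\delta)\in R$. Shorten the terms of (\ref{conf}) to obtain
$$h=\sum_l\frac{w^l}{\max\{1,\|w^l\|_\infty\}}\in R .$$
The numbers $h_i$, $w_i$ and $u_i$ have the same sign. Every non-zero component of
a term that was actually shortened is at least $1/\kappa$ in absolute value.
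Therefore
$$\min\{|w_i|,1/\kappa\}\le|h_i|\le\min\{|w_i|,r\}.$$
Let $Q=u\cdot h=\sum_i|u_i||h_i|$. Since
$(\sqrt{\delta^*_i}-\sqrt{\delta_i})^2=|u_i|\tanh(|w_i|/4)\le\kappa|u_i||h_i|$, it
is enough to show that $Q\le10r^2G$.

Because $u\cdot v^j=g_j$, (\ref{expand}) gives $Q=\sum_{j\in B}g_jh_j$. The terms
with $|g_j|\le|u_j|/2$ contribute at most $Q/2$. For any other term with
$h_j\ne0$,
$$2|g_j|>|u_j|=\delta_j|e^{w_j}-1|\ge\frac{\delta_j|w_j|}{1+|w_j|}
\ge\frac{\delta_j|h_j|}{1+|h_j|}.$$
Thus $|h_j|(\delta_j+|g_j|)\le(2+3|h_j|)|g_j|\le5r|g_j|$, and
$|g_jh_j|\le5rG$. It follows that $Q\le Q/2+5r^2G$.
\end{proof}

In a curved family, $\pi(\gamma q)$ is in general not the MLE. The next lemma
accounts for the error in $\gamma$.

\begin{lemma}\label{error2}
If $\delta\in\M$ and $\gamma=\gamma(\delta)$, then
$H(\hat\delta,\delta)^2\le106\,\kappa m^2r^2G$.
\end{lemma}

\begin{proof}
Only the case of probabilities with $\gamma\ne\hat\gamma$ needs an argument. Let
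$z>0$ and $\rho>1$, let $x=\pi(z)$ and $x'=\pi(\rho z)$ have totals $T$ and $T'$,
and put $w=\log(x'/x)\in R$. From $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ and
$\log u\le u-1$,
$$4H(x,x')^2\le(x'-x)\cdot w=(\rho-1)\,x\cdot w\le(\rho-1)(T'-T).$$
In particular, $T'>T$. By the Cauchy--Schwarz inequality,
$$(\rho-1)T\le(\rho-1)\,s\cdot x=s\cdot(x'-x)\le mH(x,x')(\sqrt T+\sqrt{T'}).$$
Together these give
\begin{equation}\label{path}
4T\,H(x,x')\le m(\sqrt T+\sqrt{T'})^2(\sqrt{T'}-\sqrt T),
\end{equation}
which extends to $z\ge0$ by continuity.

Let $h=H(\pi(\gamma q),\delta)$, and let $\sigma^2$ be the total of
$\pi(\gamma q)$, with $\sigma>0$. As $\delta$ has total $1$, $|\sigma-1|\le h$. If
$h\le1/2$, then (\ref{path}), applied to $\pi(\gamma q)$ and $\hat\delta$ in the
appropriate order, yields
$$H(\pi(\gamma q),\hat\delta)\le\frac{m(1+\sigma)^2}{4\min\{1,\sigma^2\}}\,h\le\frac94mh .$$
Hence $H(\hat\delta,\delta)\le13mh/4$. If $h>1/2$, the same bound holds because
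$H(\hat\delta,\delta)\le\sqrt2$. Lemma \ref{error1} completes the proof.
\end{proof}

In particular, if P-IPF finishes, it does so at $\hat\delta$. The sequence is then
continued as a constant. The following lemma bounds the effect of normalization.

\begin{lemma}\label{norm}
Let $\delta\in\M$, $x\in\X$ and $E=(x-\delta)\cdot\log(x/\delta)$. Then
$D(\delta\|\N(x))\le2m^2E$, and $\N(x)\ge x\exp(-m\sqrt E)$ in every cell.
\end{lemma}

\begin{proof}
For intensities this follows from $E=D(\delta\|x)+D(x\|\delta)$. For
probabilities, put $T=\one\cdot x$, $\delta'=\N(x)=xe^{\tau s}$,
$K=D(\delta\|\delta')$ and $K_0=D(\delta\|x/T)$. Then
$$E=T\,D(x/T\|\delta)+K_0+(T-1)\log T\ge K_0+(T-1)\log T .$$
By Jensen's inequality,
$\log T=\log\sum_i\delta'_ie^{-\tau s_i}\ge-\tau\,s\cdot\delta'$. Therefore
$$K=K_0-\log T-\tau\,s\cdot\delta\le
K_0+\Big(\frac{s\cdot\delta}{s\cdot\delta'}-1\Big)\log T .$$
If $T\le1/2$, the last term is at most $|\log T|\le2(T-1)\log T$, so $K\le2E$. If
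$T>1/2$, Pinsker's inequality and $s\cdot\delta'\ge1$ bound that term by
$m|\log T|\sqrt{K/2}\le K/2+m^2(\log T)^2/4$. Here $(\log T)^2\le2(T-1)\log T$, so
$K\le2K_0+m^2(T-1)\log T\le2m^2E$.

For the second claim, $\tau\ge0$ if $T\le1$. If $T>1$, then
$\tau^2\le(\log T)^2\le(T-1)\log T\le E$.
\end{proof}

Write $\Phi_n=D(\hat\delta\|\delta^{(n)})$, $H_n=H(\hat\delta,\delta^{(n)})$ and
$\omega_n=\omega(\delta^{(n)})$, and let $G_n$ be the value of $G$ at
$\delta^{(n)}$. Put
$$P=7000\,I\kappa^3m^5r^2 .$$

\begin{lemma}\label{step}
If $G_n>0$, then {\tt Step 3} accepts some $\alpha>1/(16m^2)$, and
\begin{align}
\Phi_n-\Phi_{n+1}&\ge\frac{G_n}{32\,I\kappa^2m^3}\ge\frac{H_n^2}{P},\label{descent}\\
\omega_{n+1}&\ge\min\{\omega_n,H_n^2/P\}\,
\exp\Big(-\sqrt{m^3(\Phi_n-\Phi_{n+1})}\Big).\label{floor}
\end{align}
For intensities, the exponential factor in (\ref{floor}) can be omitted.
\end{lemma}

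\begin{proof}
For each trial value of $\alpha$, (\ref{scale}) gives
$E=(x-\delta)\cdot tv=\alpha tg$, so $tg>0$. Under both sampling schemes,
$$\gamma\,\big(\ell(\N(x))-\ell(\delta)\big)=tg-D(\delta\|\N(x)).$$
For probabilities, this holds because
$\gamma q\cdot(tv+\tau s)=tg+\delta\cdot(tv+\tau s)$ by the choice of $\gamma$. For
intensities, the left-hand side is $tg+t\,v\cdot\delta-\one\cdot(x-\delta)$. By
Lemma \ref{norm}, the second test in (\ref{tests}) is therefore passed whenever
$\alpha\le1/(4m^2)$.

Let $\alpha_0>1/(8m^2)$ be the largest power of $1/2$ in this range. The values of
$v\cdot x$ for $\alpha_0$ and $\alpha_0/2$ differ by $\alpha_0|g|/2$, so one of them
passes the first test. Thus the accepted $\alpha$ exceeds $1/(16m^2)$.

By (\ref{expand}), (\ref{sorted}) and (\ref{scale}),
$\alpha|g|\le I\kappa\delta_j(e^{\kappa|t|}-1)$. Hence
$$\kappa|t|\ge\log\Big(1+\frac{\alpha|g|}{I\kappa\delta_j}\Big)
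\ge\frac{\alpha|g|}{I\kappa(\delta_j+|g|)},
\qquad\mbox{so}\qquad tg\ge\frac{\alpha G_n}{I\kappa^2}.$$
Since $\hat\gamma/\gamma\ge1/m$, (\ref{gap}) and the second test give
$\Phi_n-\Phi_{n+1}\ge tg/(2m)$. Together with Lemma \ref{error2}, this proves
(\ref{descent}). It also shows that $E\le tg/2\le m(\Phi_n-\Phi_{n+1})$.

By the first test and $|g|\ge G_n$, there is a cell $i$ with $v_i\ne0$ and
$$x_i\ge\frac{\alpha|g|}{4I\kappa}\ge\frac{G_n}{64\,I\kappa m^2}\ge\frac{H_n^2}{P}.$$
The set $(B\setminus\{j\})\cup\{i\}$ is a basis, and $x$ agrees with $\delta$ on
$B\setminus\{j\}$, where $v$ vanishes. So $\omega(x)\ge\min\{\omega_n,H_n^2/P\}$,
and (\ref{floor}) follows from the second claim of Lemma \ref{norm}.
\end{proof}

Inequality (\ref{descent}) is not yet a contraction, because $\Phi_n/H_n^2$ can be
large when a fitted value is far below its limit. The proof of the main theorem
shows that there are few steps at which this happens. Let
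$$W=Ir\kappa P=7000\,I^2\kappa^4m^5r^3,\qquad
L=\max\{1,\ \log I,\ \log(\one\cdot q),\ \|\log\delta^{(0)}\|_\infty\}.$$

\begin{theorem}\label{main}
Consider the model (\ref{model}), for probabilities or for intensities, with or
without the overall effect, and arbitrary data $q\ge0$. The P-IPF sequence stays
in $\M$, its likelihood is non-decreasing, and for every $0<\epsilon\le1$,
$$D(\hat\delta\|\delta^{(n)})\le\epsilon\quad\mbox{whenever}\quad
n\ge100\,W\log(1/\epsilon)+1100\,m^3W^2L .$$
Moreover, $\Phi_{n+1}\le(1-1/(5P))\Phi_n$ for all sufficiently large $n$.
\end{theorem}

For probabilities with $\xi=\one$ and $\delta^{(0)}=\N(\one)$, one has
$L\le\max\{1,m\log I\}$, so the bound does not involve the data at all. For
intensities, the data enter only through the logarithm of their total.

\begin{proof}
The iterates are in $\M$ by construction, and the likelihood is monotone by
(\ref{tests}). It is shown first that
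\begin{equation}\label{apriori}
\delta^{(k)}_i,\quad\hat\delta_i,\quad\Phi_0\quad\mbox{and}\quad
\ell^*-\ell(\delta^{(0)})\quad\mbox{are at most } e^{4L}.
\end{equation}
For probabilities this is clear, and in fact the last two quantities are at most
$L$. For intensities, $\ell(\delta^{(0)})\ge-2e^{2L}$, while a vector $\delta$ with
total $T$ has $\ell(\delta)\le(\one\cdot q)\log T-T\le e^L\sqrt T-T$. Hence
$\ell^*\le e^{2L}/4$, and $\ell(\delta)\ge\ell(\delta^{(0)})$ implies
$T\le4e^{2L}$. This gives (\ref{apriori}).

Fix an $n$ with $\Phi_n>\epsilon$. Let $\Lambda\ge1$ be the least number such that
$\hat\delta_i\le e^\Lambda\delta_i^{(k)}$ for all $i$ and all $k\le n$. Define
$$U_k=\{i:\hat\delta_i>4\delta^{(k)}_i\},\qquad
\mu_k=\textstyle\sum_{i\in U_k}\hat\delta_i .$$
Apply (\ref{dH}) outside $U_k$. On $U_k$, use that $a>4b$ implies
$d(a,b)\le a\log(a/b)$ and $a\le4(\sqrt a-\sqrt b)^2$. For $k\le n$, this yields
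\begin{equation}\label{split}
\Phi_k\le5H_k^2+\Lambda\mu_k,\qquad\mu_k\le4H_k^2 .
\end{equation}

\emph{A bound on $n$ in terms of $\Lambda$.} Call a step $k<n$ regular if
$\Phi_k\le10H_k^2$. By (\ref{descent}), a regular step multiplies $\Phi$ by at most
$1-1/(10P)$, so there are at most $10P\log(\Phi_0/\epsilon)$ of them. At any other
step, (\ref{split}) and (\ref{descent}) give
\begin{equation}\label{irreg}
0<\Phi_k\le2\Lambda\mu_k,\qquad\Phi_k-\Phi_{k+1}\ge\mu_k/(4P).
\end{equation}

The numbers $\mu_k$ are subset sums of the fixed vector $\hat\delta$, and such sums
have at most $I$ different orders of magnitude; compare the counting argument in
\citet{Radzik}. Indeed, let $C_l$ be the sum of the $l$ smallest components of
$\hat\delta$, with $C_0=0$, and assign a step that is not regular to class $l$ if
$C_{l-1}<\mu_k\le C_l$. Then $U_k$ contains a cell other than the $l-1$ smallest,
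so $\mu_k\ge C_l-C_{l-1}$, and thus $\mu_k>C_l/2$. By (\ref{irreg}),
$\Phi\le2\Lambda C_l$ before the first step of class $l$, and each step of this
class lowers $\Phi$ by at least $C_l/(8P)$. Hence a class contains at most
$16P\Lambda$ steps, and
\begin{equation}\label{count}
n\le10P\big(4L+\log(1/\epsilon)\big)+16IP\Lambda .
\end{equation}

\emph{A bound on $\Lambda$ in terms of $n$.} By (\ref{split}),
$H_k^2\ge\epsilon/(9\Lambda)$ for $k\le n$. For probabilities, the Cauchy--Schwarz
inequality and $\Phi_0\le L$ give
$\sum_{k<n}\sqrt{\Phi_k-\Phi_{k+1}}\le\sqrt{nL}$. For intensities this sum is not
needed. Iterating (\ref{floor}), one obtains for all $k\le n$
$$\log(1/\omega_k)\le L+\log(9P\Lambda/\epsilon)+\sqrt{m^3nL}.$$
On its sorted basis, $\delta^{(k)}$ lies between $\omega_k$ and $e^{4L}$. Applying
(\ref{expand}) with this basis to $w=\log(\delta^{(k)}/\delta^{(0)})$, and using
$\hat\delta_i\le e^{5L}\delta^{(0)}_i$, gives
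$$\Lambda\le5L+r\kappa\Big(5L+\log(9P\Lambda/\epsilon)+\sqrt{m^3nL}\Big).$$
Since $r\kappa\log\Lambda\le\Lambda/2+r\kappa\log(2r\kappa)$ and $2r\kappa P\le W$,
\begin{equation}\label{Lambda}
\Lambda\le2r\kappa\Big(10L+\log(9W/\epsilon)+\sqrt{m^3nL}\Big).
\end{equation}

Substituting (\ref{Lambda}) into (\ref{count}),
$$n\le42W\big(10L+\log(9W/\epsilon)\big)+32W\sqrt{m^3nL}.$$
The last term is at most $n/2+512m^3W^2L$. As $W\ge7000$, one has
$840+84\log(9W)\le W$, and so $n\le84W\log(1/\epsilon)+1025m^3W^2L$. This holds for
every $n$ with $\Phi_n>\epsilon$, which proves the stated bound.

In particular, $\delta^{(n)}\to\hat\delta$. Thus $U_n$ is empty for large $n$, and
then $\Phi_n\le5H_n^2$. The last assertion follows from (\ref{descent}).
\end{proof}

By the theorem, $\gamma(\delta^{(n)})$ converges geometrically to the adjustment
factor. If the MLE exists and $\A$ has full row rank, the parameters $\beta$, which
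are linear functions of $\log(\delta^{(n)}/\xi)$, also converge geometrically.

The error bound provides a variant that stops. Let P-IPF($\epsilon$) be P-IPF with
the condition $G=0$ in {\tt Step 2} replaced by $G\le\epsilon/(106\kappa m^2r^2)$.

\begin{corollary}\label{stop}
For $0<\epsilon\le1$, P-IPF($\epsilon$) finishes after
$O(W\log(1/\epsilon)+m^3W^2L)$ steps and returns a $\delta\in\M$ with
$H(\hat\delta,\delta)^2\le\epsilon$. A step requires one sorting of the cells, one
Gaussian elimination, and the solution of $O(\log(2m))$ monotone equations in one
unknown.
\end{corollary}

\begin{proof}
The precision follows from Lemma \ref{error2}. By (\ref{descent}),
$G_n\le32I\kappa^2m^3\Phi_n$, so the stopping condition holds once
$\Phi_n\le\epsilon/P$. Theorem \ref{main} and $\log P\le W$ give the number of
steps, and Lemma \ref{step} gives the number of trials in {\tt Step 3}.
\end{proof}

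The dependence on $\kappa$ disappears if more work is spent on choosing $v$. For
$\delta\in\M$ and $v\in R$, let
$$\Gamma(v)=\sup_t\ \ell(\N(\delta e^{tv}))-\ell(\delta).$$
A \emph{long step} along $v$ replaces $\delta$ by any $\N(\delta e^{tv})$ that
increases $\ell$ by at least $\Gamma(v)/2$. Below, $\gamma=\gamma(\delta)$.

\begin{lemma}\label{long}
For every $v\in R$ there is a $z\ge0$ with $v\cdot z=v\cdot q$ and
$D(z\|\delta/\gamma)\le(m+1)\Gamma(v)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{birch}(ii) with $\delta$ in place of $\xi$. For intensities, take
the subspace spanned by $v$; the resulting estimate $z$ has
$D(z\|\delta)=\Gamma(v)$. For probabilities, take the subspace spanned by $v$ and
$s$. This gives a probability vector $p$ and a $\gamma'>0$ such that
$$v\cdot p=\gamma'\,v\cdot q,\qquad s\cdot p=\gamma'\,s\cdot q,\qquad
D(p\|\delta)=\gamma'\,\Gamma(v).$$
Put $z=p/\gamma'$, $a=s\cdot p$, $b=s\cdot\delta$ and $\rho=\gamma'/\gamma=a/b$. Then
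$\gamma'D(z\|\delta/\gamma)=D(p\|\delta)+\rho-1-\log\rho$. Since $a,b\ge1$, the
log-sum inequality gives
$$\rho-1-\log\rho=\int_b^a\frac{a-u}{u^2}\,du\le\int_b^a\frac{a-u}{u}\,du=d(a,b)
\le\sum_is_i\,d(p_i,\delta_i)\le mD(p\|\delta),$$
and the claim follows.
\end{proof}

Two rules are considered.

\emph{Rule A.} Take a long step along an elementary vector with the largest
$\Gamma(v)$. Up to multiples, there are finitely many elementary vectors, although
their number may be exponential.

\emph{Rule B.} Keep a level $\eta$, initially $e^{4L}$, and consider the box
$$Z=\{z\ge0:\ d(z_i,\delta_i/\gamma)\le\eta\mbox{ for all }i\}.$$
If $\A z=\A q$ has a solution in $Z$, halve $\eta$. Otherwise, Farkas' lemma
provides a $v\in R$ with $v\cdot z<v\cdot q$ for all $z\in Z$; take a long step along
$v$. Each round of this rule requires one linear feasibility problem.

\begin{theorem}\label{free}
For every model (\ref{model}), all data and every starting point in $\M$:

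(i) Under Rule A, $\Phi_{n+1}\le\big(1-\frac1{2r(m+1)}\big)\Phi_n$ for all $n\ge0$.
For a relational model, generated by $r$ subsets, the ratio is at most
$1-\frac1{2r(r+1)}$.

(ii) Under Rule B, $D(\hat\delta\|\delta)\le\epsilon$ after
$O\big(mI(L+\log(m/\epsilon))\big)$ rounds, for every $0<\epsilon\le1$.
\end{theorem}

\begin{proof}
Let $F(w)=q\cdot w-\gamma^{-1}\sum_i\delta_i(e^{w_i}-1)$. Under both sampling
schemes, $\ell(\delta')-\ell(\delta)=F(\log(\delta'/\delta))$ for $\delta'\in\M$, so
$\ell^*-\ell(\delta)\le\sup_{w\in R}F(w)$. The inequality $ac-b(e^c-1)\le d(a,b)$
shows that
\begin{equation}\label{weak}
F(w)\le D(z\|\delta/\gamma)\quad\mbox{whenever }z\ge0\mbox{ and }w\cdot z=w\cdot q .
\end{equation}

(i) If $a$ and $b$ have the same sign, then $e^{a+b}-1\ge(e^a-1)+(e^b-1)$. For the
decomposition (\ref{conf}), this gives $F(w)\le\sum_lF(w^l)$. By Lemma \ref{long}
and (\ref{weak}), $F(w^l)\le(m+1)\Gamma(w^l)$. Hence the vector chosen by Rule A has
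$\Gamma(v)\ge(\ell^*-\ell(\delta))/(r(m+1))$, and (\ref{gap}) gives the
contraction. In the relational case, $m\le r$.

(ii) If $Z$ contains a solution, then $\ell^*-\ell(\delta)\le I\eta$ by
(\ref{weak}). Together with (\ref{apriori}), this shows that
$\ell^*-\ell(\delta)\le2I\eta$ in every round. If $Z$ contains no solution, the
vector $z$ that Lemma \ref{long} associates with $v$ lies outside $Z$. Then
$D(z\|\delta/\gamma)>\eta$, and the long step increases $\ell$ by more than
$\eta/(2(m+1))$. Thus at most $4(m+1)I$ long steps are taken at each level. By
(\ref{gap}) and $\hat\gamma\le m$, the required precision is reached once
$\eta\le\epsilon/(2mI)$, which takes $O(L+\log(m/\epsilon))$ halvings.
\end{proof}

\end{document}
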